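# Monotone Operators on the Integer Lattice: Exact Criteria for Sum and Surjectivity Theorems with Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the monotone operators from $\mathbb Z^n$ to its dual lattice for which the sum theorem and Minty's two-terminal theorem survive the addition of an integer monotone network. The sum with every network is maximal monotone (or empty) if and only if the operator comes from an antisymmetric integer function on the edges of a triangulated $L^\natural$-convex set which is submodular at each vertex. Minty's theorem holds with every network whose domain is finite and meets that of the operator if and only if, in addition, the circulations of this function around triangles and certain quadrilaterals lie in $\{-1,0,1\}$. This is also equivalent to a surjectivity condition of Rockafellar type. For $n\ge2$ these operators form a strictly larger class than the subdifferentials of integer valued $L^\natural$-convex functions. Finally, we describe the largest classes of maximal monotone operators with finite domains that are closed under translations, sums and parallel sums.

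**Key words:** Abstract monotonicity, Maximal monotone operator, Surjectivity, Monotone network, Submodular function, Discrete convexity.

**2020 Mathematics Subject Classification:** 47H05, 52A01, 90C10, 90C27.

## 1 Introduction

Monotonicity makes sense for operators from any set $X$ to a set $L$ of real functions on $X$. Eberhard and Mohebi [4] and Mohebi, Martínez-Legaz and Rocco [9] studied the case where $X$ carries an addition and the functions in $L$ are additive. Extending [7], it is shown in [9, Theorems 5.2 and 5.3] that a monotone operator $A$ is maximal exactly when $G(A)+G(-B)=X\times L$ for all maximal monotone $B$ with finite Fitzpatrick function. In that case $\mathcal R(A+d)=L$ for an abstract duality mapping $d$. These results assume, among other things, an additivity constraint qualification, which amounts to Fenchel duality for the Fitzpatrick functions involved. They leave open which operators actually satisfy the conclusions.

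The first example of [9] is $X=\mathbb Z$. On $\mathbb Z^n$ the natural duality mapping is the identity, and $\mathcal R(A+d)=L$ then holds only for products of one-dimensional operators (Remark 2.1). Yet Minty's original theory of monotone networks [8] does work with integer currents and potentials. In particular, such a network, seen from two terminals, has a maximal monotone characteristic. Its modern form is discrete convex analysis [10], which has been extended to other lattice geometries in [2] and to further duality theorems in [5, 11]. All these results concern subdifferentials. For linear operators without a potential, integrality of complementarity problems was studied in [1].

Our aim is to find all the monotone operators on $\mathbb Z^n$, with no potential and no linearity assumed, that are compatible with Minty's networks. The answer has three levels.

1. The sum theorem holds with all networks exactly for the *submodular operators* of Definition 3.1 (Theorem 3.2).
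2. Minty's theorem holds with all networks of finite domain exactly for the submodular operators whose *defect*, a local measure of the failure of reciprocity, is at most one (Theorem 5.1). These operators satisfy $G(A)+G(-B)=X\times L$, with no additivity assumption, whenever $B$ is the subdifferential of an integer valued $L^\natural$-convex function and has a finite Fitzpatrick function (Theorem 4.2).
3. In a class of maximal monotone operators which contains the networks and is closed under sums, surjectivity of the members with finite domain forces defect zero, that is, $L^\natural$-convexity (Corollary 5.1).

Thus Minty's theorem over the integers forces integrability only up to one unit. The converse statements are in the spirit of the maximal domain theorem of Gul and Stacchetti [6], in which a potential is given from the start.

Section 2 collects definitions and known results. The sum theorem and its converse are proved in Section 3, and the surjectivity result in Section 4. Section 5 contains the main theorem. In Section 6 we drop the networks and show that, for finite domains, closure under translations, sums and parallel sums leads precisely to the pure systems of Danilov and Koshevoy [2].

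## 2 Preliminaries

Let $n\ge1$ and $V:=\{0,1,\dots,n\}$, and let $\chi_S$ be the characteristic vector of $S\subseteq V$. Put
$$X:=\mathbb Z^V/\mathbb Z\chi_V,\qquad L:=\Big\{l\in\mathbb Z^V:\sum_i l_i=0\Big\},\qquad l(x):=\sum_i l_ix_i,\qquad K:=X\times L.$$
Setting $x_0=0$ and omitting $l_0$ identifies $X$ and $L$ with $\mathbb Z^n$. The corresponding real spaces are $X_{\mathbb R}$ and $L_{\mathbb R}$. For $i\ne j$, the element $r_{ij}\in L$ given by $r_{ij}(x):=x_i-x_j$ is called a *root*. We write $\|x\|:=\max_{i\neq j}r_{ij}(x)$.

An *operator* is a mapping $A:X\to2^L$ with non-empty graph $G(A)$. Its domain and range are $\operatorname{dom}A$ and $\mathcal R(A)$. A pair $(x,l)$ is *related* to $A$ if $(l'-l)(x'-x)\ge0$ for all $(x',l')\in G(A)$. The operator is *monotone* if all points of $G(A)$ are related to it, and *maximal monotone* if, moreover, no other point of $K$ is. Its Fitzpatrick function is
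$$\varphi_A(x,l):=\sup_{(x',l')\in G(A)}[\,l(x')+l'(x)-l'(x')\,],\qquad (x,l)\in K.$$
For $g:X\to\mathbb Z\cup\{+\infty\}$ and $x\in\operatorname{dom}g$, the set $\partial g(x)$ consists of the $l\in L$ such that $g(x')\ge g(x)+l(x'-x)$ for all $x'\in X$. The subdifferential of the indicator function of $Q\subseteq X$ is denoted by $N_Q$.

A *staircase* is a two-way infinite path in $\mathbb Z^2$ with steps $(1,0)$ and $(0,1)$. The staircases are the maximal monotone subsets of $\mathbb Z\times\mathbb Z$, and also the graphs of the subdifferentials of proper convex functions $\mathbb Z\to\mathbb Z\cup\{+\infty\}$. A monotone set of integer pairs $(s,t)$ is a staircase if and only if $s+t$ takes every integer value on it.

A *network* is an operator of the form
$$B(x)=\Big\{\sum_a t_ar_a:\ (r_a(x),t_a)\in C_a\text{ for all }a\Big\},$$
where $(r_a)$ is a finite family of roots (the arcs) and the $C_a$ are staircases. Constant operators are networks, and so are non-empty sums of networks.

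For a root $r$, the *two-terminal characteristic* of $A$ and the *unit resistor* are
$$\Phi_r(A):=\{(r(x),t):\ tr\in A(x)\}\subseteq\mathbb Z^2,\qquad d_r(x):=\{r(x)\,r\}.$$
If $A$ is monotone, then so is $\Phi_r(A)$, and therefore
$$\Phi_r(A)\text{ is a staircase}\iff \mathbb Zr\subseteq\mathcal R(A+d_r).\tag{2.1}$$

**Remark 2.1.** Suppose that $A$ is monotone and $\mathcal R(A+I)=\mathbb Z^n$. Write each $u\in\mathbb Z^n$ as $x(u)+l(u)$ with $l(u)\in A(x(u))$. If $u$ increases by a unit vector $e_i$, the increment $z$ of $x(u)$ satisfies $\langle z,e_i-z\rangle\ge0$, so $z\in\{0,e_i\}$. Hence $x_i(u)$ depends on $u_i$ only, and $G(A)$ is a product of staircases. This is why we use the duality mapping on one arc at a time.

A non-empty set $D\subseteq X$ is *$L^\natural$-convex* if it is defined by inequalities $r_{ij}(x)\le\gamma_{ij}$ with $\gamma_{ij}\in\mathbb Z\cup\{+\infty\}$. Equivalently, its preimage in $\mathbb Z^V$ is closed under the componentwise operations $\vee$ and $\wedge$ [10, Chapter 5]. A proper function $g$ on $X$ is *$L^\natural$-convex* if $g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)$ for all $p,q\in\mathbb Z^V$. The *level sets* of $z\in X$ are the sets $\{i:z_i\ge k\}$ other than $\emptyset$ and $V$.

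A *simplex* is a set $\tau=\{x+\chi_{S_0},\dots,x+\chi_{S_m}\}$ with $\emptyset=S_0\subsetneq\dots\subsetneq S_m\subsetneq V$. Two points forming a simplex are *adjacent*, and a simplex with three points is a *triangle*. Simplices are $L^\natural$-convex. We use two standard facts.

(T1) Any point of $\tau$ can serve as the base point $x$. An element of $L$ can be given arbitrary integer values on the vectors $u-x$, $u\in\tau\setminus\{x\}$. If $m\ge1$, some root equals $1$ on all these vectors, namely $r_{ij}$ with $i\in S_1$, $j\notin S_m$.

(T2) The convex hulls of the simplices form the Freudenthal triangulation of $X_{\mathbb R}$, which is cut out by the hyperplanes $r_{ij}=k$, $k\in\mathbb Z$. Thus each $\xi\in X_{\mathbb R}$ is uniquely a convex combination $\sum_{v\in\sigma}\lambda_vv$ with all $\lambda_v>0$, where $\sigma$ is a simplex, the *carrier* of $\xi$. A root $r$ is constant on $\sigma$ if $r(\xi)\in\mathbb Z$, and takes two consecutive values otherwise. If $D$ is $L^\natural$-convex and $\xi\in\operatorname{conv}D$, then $\sigma\subseteq D$.

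A function $\rho:2^V\to\mathbb Z\cup\{+\infty\}$ with $\rho(\emptyset)=\rho(V)=0$ is *submodular* if $\rho(S)+\rho(T)\ge\rho(S\cup T)+\rho(S\cap T)$ for all $S,T$. Put $P(\rho):=\{l\in L:l(\chi_S)\le\rho(S)\text{ for all }S\}$. We shall need the following known results.

**Lemma 2.1.** [10, Chapter 4]. *Let $\rho$ and $\rho'$ be submodular.*

*(i) For every chain of sets on which $\rho$ is finite, there is $l\in P(\rho)$ with $l(\chi_S)=\rho(S)$ for all $S$ in the chain.*

*(ii) $P(\rho)+P(\rho')=P(\rho+\rho')$.*

**Lemma 2.2.** [3]. *Let $A$ be monotone with finite domain $D$. For every $\eta\in L_{\mathbb R}$, the compact convex set*
$$Z(\eta):=\{\xi\in\operatorname{conv}D:\ (\xi,\eta)\text{ is related to }A\}$$
*is non-empty.*

**Lemma 2.3.** [13]. *A monotone subset of $X_{\mathbb R}\times L_{\mathbb R}$ whose first projection is finite and whose second projection is $L_{\mathbb R}$ is cyclically monotone.*

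In [13] this is stated for single-valued mappings on $L_{\mathbb R}$. The version above follows because every cycle splits into cycles with distinct second components. It is used only in Section 6.

## 3 A Sum Theorem

In this section we introduce submodular operators and show that they are characterized by the sum theorem.

**Definition 3.1.** Let $D$ be $L^\natural$-convex. A *submodular form* on $D$ is an integer valued function $w(v,u)$, defined for equal or adjacent $v,u\in D$, such that $w(v,u)=-w(u,v)$ and, for each $x\in D$, the function
$$\rho_x(S):=\begin{cases}w(x,x+\chi_S),&x+\chi_S\in D,\\+\infty,&\text{otherwise},\end{cases}$$
is submodular. The operator $A_w$ with domain $D$ and values $A_w(x):=P(\rho_x)$ is called a *submodular operator*.

By Lemma 2.1(i), $w(v,u)=\max\{l(u-v):l\in A_w(v)\}$, so the operator determines the form. For points of a simplex in $D$ we define the *circulation*
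$$c(v,v',u):=w(v,v')+w(v',u)+w(u,v).$$

The next proof interpolates $w$ in the manner of Whitney's forms [15].

**Theorem 3.1.** *Every submodular operator is maximal monotone. If the domains of $A_w$ and $A_{w'}$ meet, then $A_w+A_{w'}=A_{w+w'}$, where $w+w'$ is taken on the intersection of the domains.*

*Proof:* The second assertion is Lemma 2.1(ii). Let $A=A_w$ have domain $D$, let $l\in A(x)$ and $l'\in A(x')$, and suppose that $z:=x'-x\ne0$. Write $x+tz=\sum_v\lambda_v(t)v$ as in (T2). Divide $[0,1]$ into finitely many intervals, inside each of which the carrier $\tau$ is constant and the $\lambda_v$ are affine, with slopes $\mu_v$. On such an interval put
$$h(t):=\sum_{v,u\in\tau}\lambda_v(t)\,\mu_u\,w(v,u).$$
Since $w$ is antisymmetric, $h$ is constant on each interval.

Let $t_0$ be a division point, with carrier $\sigma$. For $v\in\sigma$, choose $l_v\in A(v)$ such that $l_v(u-v)=w(v,u)$ for all $u\in\sigma$. If $t_0<1$, let $\tau\supseteq\sigma$ be the carrier just after $t_0$. Then $z=\sum_{u\in\tau}\mu_u(u-v)$, and $\mu_u>0$ for $u\in\tau\setminus\sigma$. Hence $l_v(z)\le\sum_u\mu_uw(v,u)$. Just before $t_0$ the slopes outside $\sigma$ are negative, and the inequality is reversed. Therefore
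$$h(t_0-)\le\sum_{v\in\sigma}\lambda_v(t_0)\,l_v(z)\le h(t_0+),$$
where only one of the inequalities is present at $t_0=0$ and $t_0=1$. At these two points we may choose $l$ and $l'$. It follows that
$$l(z)\le h(t)\le l'(z)\tag{3.1}$$
on every interval. So $A$ is monotone.

Now let $(x,l)\in K$ be related to $A$. If $x\notin D$, there is a root $r$ whose maximum over $D$ is attained at some $x'$ and is smaller than $r(x)$. Then $A(x')+mr\subseteq A(x')$ for all integers $m\ge0$, which contradicts relatedness for large $m$. Hence $x\in D$. For $u\in D$ adjacent to $x$, take $l'\in A(u)$ with $l'(x-u)=w(u,x)$. Then $l(u-x)\le l'(u-x)=w(x,u)$, and so $l\in A(x)$. ■

**Proposition 3.1.** *The submodular operators whose circulations all vanish are exactly the operators $\partial g$, with $g$ integer valued and $L^\natural$-convex. The form of $\partial g$ is $g(u)-g(v)$. The networks are the operators $\partial g$ with $g=\sum_a\phi_a\circ r_a$ proper and each $\phi_a:\mathbb Z\to\mathbb Z\cup\{+\infty\}$ convex.*

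*Proof:* If $g$ is integer valued and $L^\natural$-convex, then $w(v,u):=g(u)-g(v)$ is a submodular form and $G(\partial g)\subseteq G(A_w)$. In this case $h$ is the derivative of $\sum_v\lambda_v(t)g(v)$. Integrating (3.1) gives $l(x'-x)\le g(x')-g(x)$, so $A_w=\partial g$.

Conversely, let all circulations of $w$ vanish. Since $\operatorname{conv}D$ is simply connected, $w(v,u)=g(u)-g(v)$ for some $g:D\to\mathbb Z$, which we extend by $+\infty$. Let $p,q$ lie in the preimage of $D$, and put $m:=p\wedge q$. The points
$$p_{\alpha\beta}:=(p\wedge(m+\alpha\chi_V))\vee(q\wedge(m+\beta\chi_V)),\qquad\alpha,\beta=0,1,\dots,$$
also lie in this preimage. Unit increments of $\alpha$ and $\beta$ add characteristic vectors of disjoint sets. Hence
$$g(p_{\alpha+1,\beta})+g(p_{\alpha,\beta+1})\ge g(p_{\alpha+1,\beta+1})+g(p_{\alpha\beta}).$$
Summing over a large square gives $g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)$.

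Finally, $\phi\circ r_{ij}$ is $L^\natural$-convex when $\phi$ is convex. The sets $\{k\}$ and $V\setminus\{k\}$ show that its subgradients vanish at every $k\ne i,j$. So its subdifferential is the network with the single arc $r_{ij}$ and staircase $G(\partial\phi)$. The last assertion now follows from Theorem 3.1. ■

In particular, $N_Q$ is a network, with form zero, for every $L^\natural$-convex set $Q$. The following lemma serves both converse theorems.

**Lemma 3.1.** *Let $A$ be monotone with domain $D$. For equal or adjacent $v,u\in D$, put*
$$w(v,u):=\max\{l(u-v):l\in A(v)\}.\tag{3.2}$$
*This is finite, and $w(v,u)+w(u,v)\le0$. Assume the following.*

*(a) If $x,x'\in D$ and $S$ is a level set of $x'-x$, then $x+\chi_S\in D$.*

*(b) $w$ is antisymmetric, and for each simplex $\tau\subseteq D$ and each $v\in\tau$ there is $l\in A(v)$ with $l(u-v)=w(v,u)$ for all $u\in\tau$.*

*Then $D$ is $L^\natural$-convex, $w$ is a submodular form, and $G(A)\subseteq G(A_w)$.*

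*Proof:* The first claim follows from monotonicity. Let $p,q$ lie in the preimage of $D$. By (a), so do $p+\chi_{\{p<q\}}$ and $p-\chi_{\{p>q\}}$. Repeating the first step leads to $p\vee q$, and repeating the second leads to $p\wedge q$. Thus $D$ is $L^\natural$-convex.

If $\rho_x(S)$ and $\rho_x(T)$ are finite, then by (b) some $l\in A(x)$ attains $\rho_x$ at both $S\cap T$ and $S\cup T$. Hence
$$\rho_x(S\cap T)+\rho_x(S\cup T)=l(\chi_S)+l(\chi_T)\le\rho_x(S)+\rho_x(T).$$
The inclusion of the graphs is clear. ■

To verify (a) we use the following construction. Given $x\ne x'$, write $x'-x=\sum_{k=1}^pm_k\chi_{S_k}$, where $S_1\subsetneq\dots\subsetneq S_p$ are the level sets and $m_k\ge1$. Put $S_0:=\emptyset$ and $S_{p+1}:=V$, and choose $i_k\in S_k\setminus S_{k-1}$. Let $r^k:=r_{i_ki_{k+1}}$ and $r^*:=r_{i_1i_{p+1}}$. The set
$$Q:=\Big\{x+\sum_ks_k\chi_{S_k}:\ s_k\in\mathbb Z,\ 0\le s_k\le m_k\Big\}\tag{3.3}$$
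is finite and $L^\natural$-convex. The coordinates of $u\in Q$ are $s_k(u)=r^k(u-x)$, and their sum is $s(u):=r^*(u-x)$. Let $E$ be the subdifferential of $u\mapsto\max\{0,s(u)-1\}$. It is a network, and on $Q$ we have
$$E(x)=\{0\},\qquad E(u)=\{0,r^*\}\ \text{ if }s(u)=1,\qquad E(u)=\{r^*\}\ \text{ if }s(u)\ge2.\tag{3.4}$$

**Theorem 3.2.** *For an operator $A:X\to2^L$, the following assertions are equivalent:*

*(1) $A$ is a submodular operator.*

*(2) $A+B$ is maximal monotone for every network $B$ whose domain meets $\operatorname{dom}A$.*

*Proof:* (1) $\Rightarrow$ (2) follows from Theorem 3.1 and Proposition 3.1.

(2) $\Rightarrow$ (1). Taking $B=0$, we see that $A$ is maximal monotone. So it suffices to verify (a) and (b) of Lemma 3.1.

Suppose that $x,x'\in D$ and $x+\chi_{S_k}\notin D$. Put $A':=A+N_Q+E$, and let $l\in A'(x)$ and $l'\in A'(u)$. If $er^*$ is the contribution of $E$ to $l'$, then monotonicity of $A+N_Q$ gives
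$$(l'-l-r^k)(u-x)\ge e\,s(u)-s_k(u).$$
The right-hand side is non-negative, since $e=1$ when $s(u)\ge2$, and $s_k(u)=0$ when $s(u)\le1$. By maximality, $l+r^k\in A'(x)$. By induction, $l+mr^k\in A'(x)$ for all $m\ge0$. This contradicts monotonicity, because $x'\in\operatorname{dom}A'$ and $r^k(x'-x)>0$. So (a) holds.

Let $v\in\tau\subseteq D$. By (T1), there is $l\in L$ with $l(u-v)=-w(u,v)$ for all $u\in\tau$. The pair $(v,l)$ is related to $A+N_\tau$. Hence $l=a+\nu$ with $a\in A(v)$ and $\nu\in N_\tau(v)$. Then
$$w(v,u)\ge a(u-v)\ge l(u-v)=-w(u,v)\ge w(v,u),\qquad u\in\tau,$$
which proves (b). ■

## 4 A Surjectivity Result

A submodular operator with finite domain need not be surjective. In this section we show that it is surjective if its circulations are small in the following sense.

**Definition 4.1.** The *defect* $\kappa(A)$ of a submodular operator $A=A_w$ is the supremum of $0$ and of the following numbers:

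(i) $|c(v,v',u)|$, where $\{v,v',u\}$ is a triangle in $\operatorname{dom}A$;

(ii) $|w(v,u)+w(v',u')-w(v,u')-w(v',u)|$, where $\{v,v',u,u'\}$ is a simplex with four points in $\operatorname{dom}A$ such that $r(v)=r(v')\ne r(u)=r(u')$ for some root $r$.

The expression in (ii) is the circulation along the closed path $v,u,v',u',v$. By Theorem 3.1 and Proposition 3.1, $\kappa(A+\partial g)\le\kappa(A)$ for every integer valued $L^\natural$-convex $g$ whose domain meets $\operatorname{dom}A$.

**Lemma 4.1.** *Let $A$ be a submodular operator with finite domain $D$ and $\kappa(A)\le1$. Let $\eta\in L_{\mathbb R}$, and let $\xi\in Z(\eta)$ have carrier $\sigma$.*

*(i) If $\eta\in L$, then $\eta\in A(v)$ for every $v\in\sigma$.*

*(ii) If $\eta=\theta r$, where $r$ is a root and $\theta\notin\mathbb Z$, then $r(\xi)\in\mathbb Z$.*

*Proof:* Write $\xi=\sum_{v\in\sigma}\lambda_vv$ and $w_\eta(v,u):=w(v,u)-\eta(u-v)$. For $u\in D$ such that $\sigma\cup\{u\}$ is a simplex, put
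$$W(u):=\sum_{v\in\sigma}\lambda_vw_\eta(v,u).$$
Choose $l\in A(u)$ with $l(v-u)=w(u,v)$ for all $v\in\sigma$. Then $W(u)=(l-\eta)(u-\xi)\ge0$. By antisymmetry $\sum_{u\in\sigma}\lambda_uW(u)=0$, so $W=0$ on $\sigma$. For $v\in\sigma$ and $u$ as above, using $c(v,v,u)=0$, we obtain
$$w_\eta(v,u)=W(u)-W(v)+\sum_{v'\in\sigma}\lambda_{v'}\,c(v',v,u)\ge-(1-\lambda_v)>-1.\tag{4.1}$$
In particular, $|w_\eta|<1$ on $\sigma\times\sigma$.

(i) Here $w_\eta$ is integer valued. Fix $v\in\sigma$, and let $\emptyset=S_0\subsetneq\dots\subsetneq S_{m+1}=V$ be the chain describing $\sigma$ from the base point $v$. The function $\rho(S):=\rho_v(S)-\eta(\chi_S)$ is submodular. By (4.1), it vanishes on the chain and is non-negative on every set lying between two consecutive members. For any $S\subseteq V$,
$$\rho(S\cap S_k)=\rho(S\cap S_k)+\rho(S_{k-1})\ge\rho(S\cap S_{k-1})+\rho\big(S_{k-1}\cup(S\cap S_k)\big)\ge\rho(S\cap S_{k-1}).$$
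Hence $\rho(S)\ge\rho(\emptyset)=0$, that is, $\eta\in A(v)$.

(ii) Subtracting an integer multiple of $r$ from $A$, we may assume that $0<\theta<1$. Suppose that $r(\xi)\notin\mathbb Z$. Then $r$ splits $\sigma$ into a lower part $\sigma_0$ and an upper part $\sigma_1$. Since $|w_\eta|<1$, the form $w$ vanishes within each part, and the matrix $(w(v,u))_{v\in\sigma_0,u\in\sigma_1}$ has entries $0$ and $1$. Since $W=0$ on $\sigma$, each row and each column has a weighted mean equal to $\theta$. So each of them contains both values.

Take a row $v$ with the largest number of ones. Choose $u'$ with $w(v,u')=0$, and then $v'$ with $w(v',u')=1$. By the choice of $v$, there is $u$ with $w(v,u)=1$ and $w(v',u)=0$. These four points give $\kappa(A)\ge2$, a contradiction. ■

**Theorem 4.1.** *Let $A$ be a submodular operator with finite domain and $\kappa(A)\le1$. Then $\mathcal R(A)=L$. Moreover, for every root $r$, the set $\Phi_r(A)$ is a staircase and $\mathcal R(A+d_r)=L$.*

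*Proof:* The first assertion follows from Lemma 2.2 and Lemma 4.1(i). For $\theta\in\mathbb R$, the set $I_\theta:=r(Z(\theta r))$ is a non-empty compact interval. The mapping $\theta\mapsto I_\theta$ is uniformly bounded and has a closed graph. By (T2) and Lemma 4.1(i),
$$\Phi_r(A)=\{(s,t)\in\mathbb Z^2:\ s\in I_t\}.$$

Let $t\in\mathbb Z$. By Lemma 4.1(ii), $I_\theta$ consists of a single integer when $t<\theta<t+1$. Since the graph is closed, this integer $s_t$ does not depend on $\theta$, and $s_t\in I_t\cap I_{t+1}$. Monotonicity gives $s_{t-1}\le s_t$. Thus $\Phi_r(A)$ contains the staircase $\{(s,t)\in\mathbb Z^2:s_{t-1}\le s\le s_t\}$. Being monotone, it equals this staircase.

Applying this and (2.1) to $A-l$, for $l\in L$, we get $l\in\mathcal R(A+d_r)$. ■

**Theorem 4.2.** *Let $A$ be a submodular operator with $\kappa(A)\le1$. Let $B=\partial g$, where $g$ is integer valued and $L^\natural$-convex, and assume that $\varphi_B$ is finite-valued. Then, for every root $r$,*
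$$G(A)+G(-B)=K\qquad\text{and}\qquad G(A)+G(-B-d_r)=K.$$

*Proof:* Let $e\in\{0,1\}$, and put $\check B(x):=-B(x_0-x)$. Then
$$(x_0,l_0)\in G(A)+G(-B-e\,d_r)\iff l_0+e\,r(x_0)r\in\mathcal R(A+\check B+e\,d_r).\tag{4.2}$$
Finiteness of $\varphi_B$ means that $(b-l')(x-x')$ is bounded below for $(x,b)\in G(B)$, for each $(x',l')\in K$. So $\check B=\partial[g(x_0-\cdot)]$ satisfies the same hypotheses as $B$, and it suffices to prove that $\mathcal R(A+B+e\,d_r)=L$.

Note that $\operatorname{dom}B=X$. Otherwise some root would attain a maximum on $\operatorname{dom}B$, all its positive multiples could be added to the values of $B$ at a maximizer, and $\varphi_B$ would take the value $+\infty$.

Fix $l\in L$ and $(x',a')\in G(A)$, and let $Q:=\{x:\|x-x'\|\le R\}$, where $R$ is a positive integer. By Theorem 4.1 applied to $A+B+N_Q$,
$$l=a+b+\nu+e\,r(x)r$$
for some $x\in Q$, $a\in A(x)$, $b\in B(x)$ and $\nu\in N_Q(x)$. By monotonicity,
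$$b(x-x')\le(l-a'-e\,r(x')r)(x-x')\le C\|x-x'\|,\tag{4.3}$$
where the positive integer $C$ does not depend on $R$ or $B$. Finiteness of $\varphi_B$ at the points $(x',(C+1)r_{ij})$ gives
$$b(x-x')\ge(C+1)\|x-x'\|-C',$$
with $C'$ independent of $R$. Hence $\|x-x'\|\le C'$. For $R\ge C'+1$, all points adjacent to $x$ lie in $Q$, so $\nu=0$. ■

The following examples have defect one, and hence no potential.

**Example 4.1.** Let $f:X\to\mathbb R$ satisfy
$$f(x+\chi_S)+f(x+\chi_T)-f(x+\chi_{S\cup T})-f(x+\chi_{S\cap T})\ge1$$
whenever neither of $S,T$ contains the other. Suppose that $f(u)-f(v)\notin\mathbb Z+\frac12$ for adjacent points, and let $w(v,u)$ be the integer nearest to $f(u)-f(v)$. Four rounding errors add up to less than $2$ in absolute value. Hence $w$ is a submodular form and $\kappa(A_w)\le1$.

One may take $f(x)=\frac35\sum_{i<j}(x_i-x_j)^2$. For $n=2$, the values of $w$ along the closed path $(1,0),(2,0),(2,1),(1,0)$ are $4,-1,-2$. So $A_w$ is not cyclically monotone.

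**Example 4.2.** Let $M$ be a skew-symmetric integer $V\times V$ matrix with $M\chi_V=0$. Then $A(x):=\{Mx\}$ is submodular, with $w(v,u)=u^{\mathsf T}Mv$. Its defect is the maximum of $|\chi_T^{\mathsf T}M\chi_S|$ over disjoint sets $S,T$.

If $\kappa(A)\le1$, taking $S$ to be a singleton shows that $M$ is the skew adjacency matrix of a union of disjoint directed cycles. For such $M$, the number $|\chi_T^{\mathsf T}M\chi_S|$ counts how often the cycles wind around the three sets $S$, $T$, $V\setminus(S\cup T)$. Its maximum is the sum of $\lfloor k/3\rfloor$ over the cycle lengths $k$. Hence $\kappa(A)=1$ exactly for a single cycle of length $3$, $4$ or $5$.

## 5 Necessary and Sufficient Conditions for Minty's Theorem

We now prove that the hypotheses on $A$ in Section 4 are necessary. Maximality of $A$ is part of the conclusion.

For $J\subseteq V$ with $|J|\ge2$, let $A^J$ be the mapping between the lattices built on $J$ whose graph is
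$$\{(x|_J,l|_J):\ l\in A(x),\ l_i=0\text{ for all }i\notin J\}.$$
It describes $A$ as seen from the terminals in $J$. For $J=\{i,j\}$ its graph is identified with $\Phi_{r_{ij}}(A)$. We call a network *admissible* for $A$ if its domain is finite and meets $\operatorname{dom}A$.

**Theorem 5.1.** *Let $A:X\to2^L$ be a monotone operator. The following assertions are equivalent:*

*(1) $A$ is a submodular operator and $\kappa(A)\le1$.*

*(2) $G(A)+G(-B-d_r)=K$ for every root $r$ and every network $B$ such that $\varphi_B$ is finite-valued.*

*(3) $\Phi_r(A+B)$ is a staircase for every root $r$ and every admissible network $B$.*

*(4) $(A+B)^J$ is maximal monotone for every $J\subseteq V$ with $|J|\ge2$ and every admissible network $B$.*

*In this case $A$ is maximal monotone, and the operators in (4) again satisfy (1).*

*Proof:* (1) $\Rightarrow$ (2) follows from Theorem 4.2.

(2) $\Rightarrow$ (3). Let $B=\partial g$ be admissible, with $g=\sum_a\phi_a\circ r_a$ and domain $F$. Fix $x'\in F\cap\operatorname{dom}A$. Since $F$ is finite, the arcs connect $V$. Let $\pi_a(s)$ be the point nearest to $s$ in the smallest interval containing $r_a(F)$. For large integers $M$, the functions
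$$\phi_a^M(s):=\phi_a(\pi_a(s))+M(s-\pi_a(s))^2$$
are convex. The finite function $g_M:=\sum_a\phi_a^M\circ r_a$ equals $g$ on $F$, and
$$g_M(x)\ge\varepsilon M\|x-x'\|^2-C_0\qquad(x\notin F),$$
with $\varepsilon>0$ and $C_0$ independent of $M$. The Fitzpatrick function of the network $\partial g_M$ is at most $g_M(x)+\sup(l-g_M)$, so it is finite.

Let $k\in\mathbb Z$. By (2), applied to $\partial[g_M(-\,\cdot)]$, and by (4.2), we have $kr=a+b+r(x)r$ for some $x$, $a\in A(x)$ and $b\in\partial g_M(x)$. As in (4.3),
$$g_M(x)-g(x')\le b(x-x')\le C\|x-x'\|,$$
with $C$ independent of $M$. For large $M$ this forces $x\in F$. Then $b\in\partial g(x)$, because $g_M\le g$ with equality at $x$. Now (2.1) gives (3).

(3) $\Rightarrow$ (1). Put $D:=\operatorname{dom}A$, and define $w$ by (3.2). We call the first coordinate of a point $(s,t)$ its *level*. The staircases in (3) have bounded levels, so every $t\in\mathbb Z$ occurs in them. Consequently:

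($*$) If such a staircase lies in two consecutive levels, with $t$ bounded above on the lower level and bounded below on the upper one, then some $t$ occurs on both levels.

*Step 1: condition (a) of Lemma 3.1.* Let $x\ne x'$ lie in $D$. Use the notation of (3.3) and (3.4), and fix $k$ and $l^0\in A(x)$. Put
$$A':=A+N_Q+E-l^0+\sum_{h\ne k}r^h.$$
Then $\Phi_{r^k}(A')$ is a staircase, and we measure its levels by $s_k$. If $tr^k\in A'(u)$, monotonicity gives
$$t\,s_k(u)\ge\sum_{h\ne k}s_h(u).$$
So level $0$ arises only from $u=x$, and negative $t$ occur only at level $0$. On that level $t$ is bounded above, because $tm_k\le l'(x'-x)$ for any fixed $l'\in A'(x')$.

The staircase therefore has a step from level $0$ to level $1$. That is, $tr^k\in A'(x)\cap A'(u)$ for some $t$ and some $u\in D\cap Q$ with $s_k(u)=1$. If $er^*$ is the contribution of $E$ at $u$, monotonicity of $A+N_Q$ yields $e\,s(u)\le0$. By (3.4), $s(u)=1$. Hence $x+\chi_{S_k}=u\in D$.

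*Step 2: condition (b).* Let $v,u\in D$ be adjacent, and let $r$ be a root with $r(u-v)=1$. In $\Phi_r(A+N_{\{v,u\}})$ we have $t\le w(v,u)$ on the lower level and $t\ge-w(u,v)$ on the upper one. By ($*$), $w(v,u)+w(u,v)\ge0$. So $w$ is antisymmetric.

Next let $v\in\tau\subseteq D$ with $|\tau|\ge2$. By (T1), choose a root $r$ and $l^0\in L$ such that $r(u-v)=1$ and $l^0(u-v)=w(v,u)$ for all $u\in\tau\setminus\{v\}$. In $\Phi_r(A+N_\tau-l^0)$ we have $t\le0$ on the lower level and $t\ge0$ on the upper one. By ($*$), $l^0=a+\nu$ with $a\in A(v)$ and $\nu\in N_\tau(v)$. Then $a(u-v)\ge w(v,u)$ for all $u\in\tau$, which proves (b).

By Lemma 3.1, $w$ is a submodular form and $G(A)\subseteq G(A_w)$.

*Step 3: $A=A_w$.* Let $l\in A_w(x)$. By submodularity, the family $\mathcal T:=\{S:l(\chi_S)=\rho_x(S)\}$ is closed under unions and intersections. Take a maximal chain $\emptyset=S_0\subsetneq\dots\subsetneq S_{m+1}=V$ in $\mathcal T$. Every $S\in\mathcal T$ is a union of blocks $S_k\setminus S_{k-1}$, since otherwise some $S_{k-1}\cup(S\cap S_k)$ would refine the chain.

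Choose $i_k\in S_k\setminus S_{k-1}$, and put
$$Q:=\{x+z:\ \|z\|\le1,\ z_{i_1}\ge\dots\ge z_{i_{m+1}}\},\qquad B:=N_Q-l.$$
Let $r:=r_{i_1i_{m+1}}$ if $m\ge1$, and let $r$ be any root if $m=0$. The monotone set $\Phi_r(A_w+B)$ contains $(r(x),0)$ and the staircase $\Phi_r(A+B)$. Hence $(r(x),0)$ belongs to this staircase. Thus
$$l=a+\nu,\qquad a\in A(u),\quad\nu\in N_Q(u),$$
for some $u=x+\chi_S\in Q$ with $r(u)=r(x)$.

The set $S$ contains all of the $i_k$ or none of them. Also
$$\rho_x(S)=-w(u,x)\le a(\chi_S)\le l(\chi_S),$$
so $S\in\mathcal T$. Therefore $S$ is $\emptyset$ or $V$, and $u=x$.

If $i$ is not one of the $i_k$, then $x\pm\chi_{\{i\}}\in Q$, and so $\nu_i=0$. Moreover, $x+\chi_{S_k}\in Q$, which gives
$$0\ge\nu(\chi_{S_k})=\rho_x(S_k)-a(\chi_{S_k})\ge0$$
for each $k$. Hence $\nu=0$ and $l\in A(x)$.

*Step 4: $\kappa(A)\le1$.* For a simplex $\tau\subseteq D$ and $l^0\in L$, the operator $A':=A+N_\tau-l^0$ has the form $w'(v,u):=w(v,u)-l^0(u-v)$ on $\tau$. This form has the same circulations as $w$.

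Suppose that $\tau=\{v,v',u\}$ and $c(v,v',u)\ge2$. By (T1), choose a root $r$ with $r(u-v)=r(u-v')=1$, and choose $l^0$ so that $w'(v,v')=1$ and $w'(v,u)=0$. Then $w'(v',u)\ge1$. No multiple of $r$ lies in $A'(v')$, since $w'(v',v)=-1$. Further, $tr\in A'(v)$ implies $t\le0$, while $tr\in A'(u)$ implies $t\ge1$. This contradicts ($*$). So $|c|\le1$ on all triangles.

Finally, let $\tau=\{v,v',u,u'\}$ and $r$ be as in Definition 4.1(ii), with $u,u'$ on the upper level. Suppose, after interchanging $u$ and $u'$ if necessary, that
$$w(v,u)+w(v',u')-w(v,u')-w(v',u)\ge2.$$
Choose $l^0$ so that $w'(v,v')=w'(u,u')=w'(v,u')=0$. By the bound on triangles, each of the numbers
$$w'(v,u),\qquad w'(v',u')-w'(v',u),\qquad w'(v',u'),\qquad w'(v,u)-w'(v',u)$$
is at most $1$. The first two add up to at least $2$, and so do the last two. Hence $w'(v,u)=w'(v',u')=1$ and $w'(v',u)=0$. It follows that $t\le0$ on the lower level of $\Phi_r(A')$ and $t\ge1$ on the upper one, again contradicting ($*$). This proves (1).

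(4) $\Rightarrow$ (3). Take $|J|=2$.

(3) $\Rightarrow$ (4). The mapping $A':=(A+B)^J$ is monotone, and its graph is non-empty by (3). A network $B'$ on $J$ which is admissible for $A'$ may be regarded as a network on $V$, and then $B+B'$ is admissible for $A$. For a root $r$ of $J$ we have
$$\Phi_r(A'+B')=\Phi_r(A+B+B').$$
So $A'$ satisfies (3) on $J$. Hence it satisfies (1), and it is maximal monotone by Theorem 3.1. ■

**Remark 5.1.** (a) Part (ii) of Definition 4.1 cannot be omitted. Every antisymmetric integer function on a simplex is a submodular form. The form $w'$ found at the end of Step 4 has $|c|=1$ on all four triangles, but its defect is $2$.

(b) The term $d_r$ cannot be omitted from (2). On $\mathbb Z$, the identity $I$ satisfies $G(I)+G(-B)=K$ for every staircase $B$. Contrary to [9, Example 4.2], it is not maximal monotone, because $x(x-1)\ge0$ on $\mathbb Z$ shows that $(0,1)$ is related to it. We do not characterize the weaker property obtained by omitting $d_r$.

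**Corollary 5.1.** *Consider the classes of maximal monotone operators on $X$ which contain all networks, are closed under non-empty sums, and whose members with finite domain have range $L$. The subdifferentials of the integer valued $L^\natural$-convex functions form such a class, and it contains every other one.*

*Proof:* The first assertion follows from Theorem 3.1, Proposition 3.1 and Theorem 4.1. Let $A$ belong to any such class. By Theorem 3.2, $A=A_w$ for a submodular form $w$.

Suppose that $c(v,v',u)\le-1$ on a triangle $\tau$. By (T1), there is $l\in L$ such that $3w-l$ is negative on each of $(v,v')$, $(v',u)$ and $(u,v)$. Then $l\notin\mathcal R(A+A+A+N_\tau)$, a contradiction. So all circulations vanish, and Proposition 3.1 applies. ■

## 6 Classes Closed under Sums and Parallel Sums

In this section no networks are assumed. The *parallel sum* of $A$ and $B$ is $A\,\square\,B:=(A^{-1}+B^{-1})^{-1}$. A class of maximal monotone operators with finite domains is called *closed* if it is invariant under translations of graphs, and contains $A+B$ and $A\,\square\,B$ whenever $A,B$ are members and the resulting graph is non-empty.

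A subgroup $U$ of a lattice is *pure* if the quotient is torsion-free. Adapting the terminology of [2], we call a family $\mathcal U$ of pure subgroups of $X$ a *pure system* if it is closed under sums and intersections. For a rational polyhedron $P$, let $U(P)$ be the group of lattice points in the linear span of $P-P$. The polyhedron is *integral* if each non-empty face contains a lattice point.

Let $f:X\to\mathbb Z\cup\{+\infty\}$ have finite non-empty domain, and let $\bar f$ be its convex envelope on $X_{\mathbb R}$. The *cells* of $\bar f$ are the polytopes $\operatorname{argmin}(\bar f-\eta)$, $\eta\in L_{\mathbb R}$. Faces of cells are cells. We denote by $\mathcal F(\mathcal U)$ the set of those $f$ for which $f=\bar f$ on $X$ and $U(P)\in\mathcal U$ for every cell $P$. Below, $\partial\bar f$ is the real subdifferential. We use standard facts on polyhedral functions [12] and integral polyhedra [14].

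Part (1) of the next theorem is essentially due to Danilov and Koshevoy [2]; we include the short argument. Part (2) shows that there are no other closed classes.

**Theorem 6.1.** *(1) For every pure system $\mathcal U$, the class $\{\partial f:f\in\mathcal F(\mathcal U)\}$ is closed.*

*(2) Every closed class is contained in one of these. In particular, all its members are cyclically monotone.*

*Proof:* (1). Let $P,P'$ be integral polyhedra such that $U(F)+U(F')$ is pure for all faces $F$ of $P$ and $F'$ of $P'$. A minimal face of $P\cap P'$ has the form $\operatorname{aff}F\cap\operatorname{aff}F'$. For lattice points $p\in F$ and $p'\in F'$, purity gives $p-p'\in U(F)+U(F')$. So this face contains a lattice point, and $P\cap P'$ is integral. Applying this to $P$ and $z-P'$, we obtain:

($**$) Every lattice point $z$ of $P+P'$ is a sum of lattice points of $P$ and $P'$.

For $U,U'\in\mathcal U$, the group $U^\perp+U'^\perp$ equals the pure group $(U\cap U')^\perp$. Indeed, let $l$ vanish on $U\cap U'$. The homomorphism on $U+U'$ which is $0$ on $U$ and $l$ on $U'$ extends to some $l_1\in L$, and $l=l_1+(l-l_1)$ is the required decomposition.

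Let $f\in\mathcal F(\mathcal U)$, and let $P$ be a cell. By purity, $U(P)$ is the sum of the groups of the edges of $P$. So the linear part of $\bar f$ on $P$ is integer valued on $U(P)$, and extends to an element of $L$. Applied to the maximal cells, this shows that $\partial\bar f(x)$ is integral for $x\in\operatorname{dom}f$. Its faces have groups of the form $U(P)^\perp$.

Take a point of $K$ related to $\partial f$. Forming convex combinations, first in $L_{\mathbb R}$ and then in $X_{\mathbb R}$, we see that it is related to the maximal monotone operator $\partial\bar f$. So it lies in $G(\partial\bar f)\cap K=G(\partial f)$. Hence $\partial f$ is maximal monotone.

Let also $g\in\mathcal F(\mathcal U)$. If the domains meet, the cells of $\bar f+\bar g$ are intersections of cells. They are integral and their groups lie in $\mathcal U$, so $f+g\in\mathcal F(\mathcal U)$. By ($**$) in $L$, $\partial f+\partial g=\partial(f+g)$.

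The cells of the infimal convolution of $\bar f$ and $\bar g$ are the sums of cells belonging to the same $\eta$. By ($**$) in $X$, its restriction to $X$ lies in $\mathcal F(\mathcal U)$ and has subdifferential $\partial f\,\square\,\partial g$. Invariance under translations is clear.

(2). Let $A$ belong to a closed class $\mathcal A$, and put $D:=\operatorname{dom}A$. By maximality, for $x\in D$,
$$A(x)=\Big\{l\in L:\ l(u-x)\le\min_{l'\in A(u)}l'(u-x)\text{ for all }u\in D\Big\}.$$
Hence $\operatorname{conv}A(x)$ is a rational polyhedron [14, Section 16.2].

Let $\eta\in L_{\mathbb R}$ be rational. Then $Z(\eta)$ is a rational polytope, which is non-empty by Lemma 2.2. Choose a rational $\xi\in Z(\eta)$ and $k\geq1$ with $(k\xi,k\eta)\in K$. Let $A_k$ be the sum of $k$ copies of $A$. If $l\in A_k(x_1)\cap\dots\cap A_k(x_k)$, then $l/k\in\operatorname{conv}A(x_i)$ for each $i$, and so
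$$(l-k\eta)\Big(\sum_ix_i-k\xi\Big)=k\sum_i(l/k-\eta)(x_i-\xi)\ge0.$$
Thus $(k\xi,k\eta)$ is related to the parallel sum of $k$ copies of $A_k$, which is maximal monotone. It follows that $k\eta\in\mathcal R(A_k)$, so $\eta\in\operatorname{conv}A(x)$ for some $x\in D$.

The finitely many closed sets $\operatorname{conv}A(x)$ therefore cover $L_{\mathbb R}$. They are the values of a monotone mapping, so $A$ is cyclically monotone by Lemma 2.3. The construction of [12, Theorem 24.8] gives an integer valued $f$ with domain $D$ such that $G(A)\subseteq G(\partial f)$. By maximality,
$$A=\partial f\qquad\text{and}\qquad G(A)=G(\partial\bar f)\cap K.\tag{6.1}$$

Let $x$ be a vertex of a cell $P$. The interior of $\partial\bar f(x)$ is non-empty and meets no other $\partial\bar f(x')$. Hence $\partial\bar f(x)=\operatorname{conv}A(x)$, an integral polyhedron. Its face $\{\eta:P\subseteq\operatorname{argmin}(\bar f-\eta)\}$ therefore contains a point of $L$, and (6.1) gives $P\cap X\subseteq D$. Thus $f=\bar f$ on $X$.

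Put $\mathcal P:=\{\operatorname{conv}B^{-1}(0):B\in\mathcal A\}$ and $\mathcal U:=\{U(P):P\in\mathcal P\}$. By (6.1), $B^{-1}(0)$ contains all lattice points of its convex hull. Every cell of $\bar f$ belongs to a rational $\eta$. By maximality of $A_k$, it equals $\operatorname{conv}A_k^{-1}(k\eta)$ whenever $k\eta\in L$. So it lies in $\mathcal P$, and $f\in\mathcal F(\mathcal U)$.

It remains to show that $\mathcal U$ is a pure system. For $P,P'\in\mathcal P$, parallel sums show that $P+P'\in\mathcal P$ and that ($**$) holds. Applying this to large multiples of $P$ and $P'$ gives
$$U(P)+U(P')=U(P+P')\in\mathcal U.$$
After taking multiples and translates, we may also assume that $P\cap P'$ contains $0$ and a basis of $U(P)\cap U(P')$. The corresponding operators are subdifferentials of two functions with a common minimizer, so the zero set of their sum is $P\cap P'\cap X$. Hence $U(P)\cap U(P')\in\mathcal U$. ■

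## References

[1] W. H. Cunningham and J. F. Geelen, *Integral solutions of linear complementarity problems*, Mathematics of Operations Research, 23 (1998), 61-68.

[2] V. I. Danilov and G. A. Koshevoy, *Discrete convexity and unimodularity I*, Advances in Mathematics, 189 (2004), 301-324.

[3] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Archiv der Mathematik, 15 (1964), 445-447.

[4] A. C. Eberhard and H. Mohebi, *Maximal abstract monotonicity and generalized Fenchel's conjugation formulas*, Set-Valued and Variational Analysis, 18 (2010), 79-108.

[5] A. Frank and K. Murota, *A discrete convex min-max formula for box-TDI polyhedra*, arXiv:2007.03507.

[6] F. Gul and E. Stacchetti, *Walrasian equilibrium with gross substitutes*, Journal of Economic Theory, 87 (1999), 95-124.

[7] J.-E. Martínez-Legaz, *Some generalizations of Rockafellar's surjectivity theorem*, Pacific Journal of Optimization, 4 (2008), 527-535.

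[8] G. J. Minty, *Monotone networks*, Proceedings of the Royal Society of London, Series A, 257 (1960), 194-212.

[9] H. Mohebi, J.-E. Martínez-Legaz and M. Rocco, *Some criteria for maximal abstract monotonicity*, Journal of Global Optimization, 53 (2012), 137-163.

[10] K. Murota, *Discrete convex analysis*, SIAM, Philadelphia, 2003.

[11] K. Murota and A. Tamura, *Discrete Fenchel duality for a pair of integrally convex and separable convex functions*, arXiv:2108.10502.

[12] R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, 1970.

[13] M. Saks and L. Yu, *Weak monotonicity suffices for truthfulness on convex domains*, in Proceedings of the 6th ACM Conference on Electronic Commerce, 2005, 286-293.

[14] A. Schrijver, *Theory of linear and integer programming*, Wiley, Chichester, 1986.

[15] H. Whitney, *Geometric integration theory*, Princeton University Press, Princeton, 1957.
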